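# The Optimal Burn-in of Aligned Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efroni et al. showed that when smooth, self-concordant objectives share a minimizer, adaptively weighted gradient descent converges linearly after a burn-in phase. They left the optimal rate open. We determine it up to constants when the number of objectives is unrestricted and their optimal values are known. With $\kappa$ the adaptive condition number and $\Lambda$ the initial distance $R$ in units of the self-concordance radius, $\Theta(\sqrt{\kappa\Lambda}+\sqrt\kappa\log(R/\varepsilon))$ first-order queries are necessary and sufficient, even with randomization. Unless $\Lambda$ is exponential in $\kappa$, the same lower bound holds for every gradient-weighting method, including those that use exact Hessians. We also find the exact worst-case order of the `AMOOO` algorithm and confirm the conjecture that its lower bound on the weights is unnecessary.

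## 1 Introduction

A model is often trained on several losses that agree about the best solution. Efroni et al. (2024, 2025) formalized this as *aligned multi-objective optimization* (AMOO). They assume that at each point some weighting of the objectives has curvature at least $\mu$. Their algorithm, `AMOOO-GD`, finds this weighting and takes a gradient step on it.

The guarantee has two phases. Let the $m$ objectives be $\beta$-smooth and $M$-self-concordant, let $R$ bound the initial distance to the solution, and set
$$\kappa=\beta/\mu,\qquad \Lambda=M\sqrt\mu\,R .$$
Linear convergence begins after $O(\sqrt m\,\kappa^2\Lambda)$ iterations. A single strongly convex function needs no such phase. It appears in AMOO because the good weighting changes from point to point.

This raises a question: *how much of the burn-in is unavoidable?* We show that the answer is $\sqrt{\kappa\Lambda}$. Far from the solution, adaptive curvature $\mu$ is worth only as much as ordinary strong convexity of order $\mu/\Lambda$. The lower bounds are our main contribution. The matching algorithm is assembled from classical tools.

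| Method | Side information | Iterations to reach distance $\varepsilon$ |
|---|---|---|
| `AMOOO-GD` (Efroni et al., 2024) | Hessians | $O(\sqrt m\,\kappa^2\Lambda+\kappa\log\frac R\varepsilon)$ |
| Kretzu et al. (2025), with restarts | optimal values | $O(\kappa\Lambda+\kappa\log\frac R\varepsilon)$ |
| `AMOOO-GD` (Proposition 3) | Hessians | $\Theta(\kappa^{3/2}\Lambda+\kappa\log\frac R\varepsilon)$ |
| Best possible (Theorem 1) | optimal values | $\Theta(\sqrt{\kappa\Lambda}+\sqrt\kappa\log\frac R\varepsilon)$ |

## 2 The Setting and Two Examples

Write $\Delta_m$ for the simplex and $f_w=\sum_iw_if_i$. A convex $C^3$ function is $M$-*self-concordant* if $|D^3f(x)[h,h,h]|\le 2M(D^2f(x)[h,h])^{3/2}$ for all $x,h$.

**Definition (AMOO class).** The class $\mathcal F(\beta,\mu,M,R)$ consists of all finite families $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, with $m$ and $n$ arbitrary, such that:

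- each $f_i$ is convex, $\beta$-smooth and $M$-self-concordant;
- the $f_i$ have a common minimizer $x_\star$ with $\|x_\star\|\le R$;
- $\mu_\star:=\inf_x\max_{w\in\Delta_m}\lambda_{\min}(\nabla^2f_w(x))\ge\mu>0$.

Algorithms start at $0$ and seek a point within distance $\varepsilon$ of $x_\star$. We use two models.

A *first-order algorithm* knows the class parameters and the optimal values $f_i^\star=f_i(x_\star)$. One query at $x$ returns the values and gradients of all $m$ objectives. The algorithm may be randomized and may query any point.

A *weighted-gradient method* produces $x_0=0$ and $x_t\in\operatorname{span}\{\nabla f_i(x_s):i\le m,\ s<t\}$. Its coefficients are unrestricted. They may depend on randomness, on the Hessians, or on the entire instance. This covers `AMOOO-GD`, with or without momentum.

Two examples explain where the burn-in comes from.

**The Relay Example.** For a closed interval $I\subset\mathbb R$, define $\varphi_I$ by
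$$\varphi_I(0)=\varphi_I'(0)=0,\qquad \varphi_I''(t)=\frac1{1+\operatorname{dist}(t,I)^2}.$$
This function is $1$-smooth. It is $1$-self-concordant because $(\varphi_I'')^{-1/2}$ is $C^1$ and $1$-Lipschitz. Let $I$ range over $(-\infty,0]$, $[R,\infty)$ and the integer singletons in $(0,R)$.

At every point some objective has curvature at least $1/2$. Yet $0\le\varphi_I'(t)\le\min\{t,\pi\}$ for all of them on $[0,R]$. The objectives take turns being curved, and each has average curvature only $O(1/R)$.

**The Hidden Quadratic Example.** The relay is one-dimensional, so bisection solves it. To make it hard, take a quadratic $Q$ in high dimension with smallest eigenvalue of order $1/R$. Consider the objectives $Q(x)+c(x-z)$, where $c$ is a smoothed norm and $z$ ranges over a net. Every point near the net now has an objective with constant curvature. The added terms say nothing about $Q$, because the algorithm could have written them down itself.

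These objectives are not aligned. We will align them by changing them only near the minimizer of $Q$, where an algorithm cannot look until it has nearly minimized $Q$.

## 3 Optimal Rates & The Algorithm That Attains Them

Let $G(x)=\max_i(f_i(x)-f_i^\star)$. The following algorithm applies Nesterov's accelerated minimax scheme to $G$, with restarts.

> **Algorithm 1.** Set $x=0$ and $r=R$. While $r>\varepsilon$:
>
> 1. Set $z=x$ and $K=\lfloor4\sqrt{\kappa(1+M\sqrt\mu\,r)}\rfloor$.
> 2. For $k=0,\dots,K-1$:
>    - set $\theta=2/(k+2)$ and $y=(1-\theta)x+\theta z$;
>    - choose $w\in\arg\max_{w\in\Delta_m}\ \sum_iw_i(f_i(y)-f_i^\star)-\|\nabla f_w(y)\|^2/(2\beta)$;
>    - set $x\leftarrow y-\nabla f_w(y)/\beta$ and $z\leftarrow z-\nabla f_w(y)/(\theta\beta)$.
> 3. Set $r\leftarrow r/2$.

Throughout, constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\kappa_0$ is a sufficiently large absolute constant.

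**Theorem 1 (Optimal rate).** *Let $\kappa\ge\kappa_0$, $M\ge0$ and $0<\varepsilon\le R/5$. The least number of queries with which a first-order algorithm reaches distance $\varepsilon$, with probability at least $1/2$ on every instance of $\mathcal F(\beta,\mu,M,R)$, is*
$$\Theta\big(\sqrt{\kappa\Lambda}+\sqrt\kappa\log(R/\varepsilon)\big).$$
*Algorithm 1 uses at most $14\sqrt{\kappa\Lambda}+4\sqrt\kappa\lceil\log_2(R/\varepsilon)\rceil$ queries.*

The upper bound uses the curvature assumption only at $x_\star$. In the lower bound, every point has a *single* objective whose Hessian there is at least $\mu\mathbf I$. So in the worst case, good curvature everywhere is no more useful than good curvature at the solution.

Theorem 1 leaves two objections open. Its instances have an enormous number of objectives. Also, their gradients span the whole space, so weights computed from Hessians can solve them quickly. Our second construction addresses both.

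**Theorem 2 (No weighting rule does better).** *Under the same assumptions, let $\gamma=1+\ln(1+\Lambda)/\kappa$. There is one instance in $\mathcal F(\beta,\mu,M,R)$ on which every weighted-gradient method needs*
$$\Omega\big(\gamma^{-1/4}\sqrt{\kappa\Lambda}+\sqrt\kappa\log(R/\varepsilon)\big)$$
*steps to reach distance $\varepsilon$. If $\Lambda\le\kappa^2$, it has $O(1+\Lambda^{7/4})$ objectives, and the same bound holds for deterministic first-order algorithms on instances with that many objectives.*

Algorithm 1 is a weighted-gradient method. Theorem 2 is therefore tight up to constants when $\Lambda\le e^\kappa$, and up to a factor $(\log\Lambda)^{1/4}$ otherwise.

Some growth of $m$ with $\Lambda$ is necessary. The equally weighted objective is $\mu/m$-strongly convex, so accelerated descent on it reaches distance $R/5$ in $O(\sqrt{m\kappa})$ steps. A burn-in of order $\sqrt{\kappa\Lambda}$ thus requires $m=\Omega(\Lambda)$.

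### 3.1 The Exact Rate of `AMOOO`

`AMOOO-GD` maximizes $\lambda_{\min}(\nabla^2f_w(x))$ over $w\in\Delta_m$ subject to $w_i\ge\alpha$ for all $i$, and then moves to $x-\nabla f_w(x)/(2\beta)$. Efroni et al. (2024) analyze $\alpha=\mu_\star/(8m\beta)$. They implement $\alpha=0$ and conjecture that the constraint is an artifact of their proof. This is correct.

**Proposition 3.** *Let $\kappa\ge4$, $M>0$ and $0<\varepsilon\le R/2$. For any choice $0\le\alpha\le\mu_\star/(8m\beta)$, the worst-case number of iterations of `AMOOO-GD` on $\mathcal F(\beta,\mu,M,R)$ is $\Theta(\kappa^{3/2}\Lambda+\kappa\log(R/\varepsilon))$.*

A better analysis therefore shortens the original burn-in by exactly a factor of order $\sqrt{m\kappa}$. Any further gain that is uniform in $m$ requires a different algorithm.

## 4 Conclusion

The burn-in in AMOO cannot be removed, and its optimal length is $\sqrt{\kappa\Lambda}$. Our lower bounds also apply when the optimal values are unknown, but Algorithm 1 uses these values, and we do not know whether its rate is attainable without them. We also leave open the exact rate for each fixed $m$, and the rate of Newton-type methods that leave the span of the gradients.

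## A Related Work

### A.1 Aligned and Multi-Objective Optimization

The extended paper of Efroni et al. (2025) calls the curvature-based method `CAMOO`. It adds `PAMOO`, a Polyak-type method that uses the optimal values. Kretzu et al. (2025) introduced the maximum gap $G$ as a criterion for AMOO and proved an $O(1/K)$ rate for smooth objectives. Restarting their methods and applying Lemma 4 gives the second row of our table. Their lower bound concerns one specific equal-weighting algorithm.

Sampaio (2025) obtains lower bounds for Pareto stationarity by lifting single-objective instances. A single objective cannot produce our burn-in term, since for $m=1$ our class contains only strongly convex functions.

### A.2 Oracle Complexity

Algorithm 1 combines the minimax scheme of Nesterov (2018, §2.3) with the restart idea of Nemirovski and Nesterov (1985). Tridiagonal hard quadratics and resisting rotations are classical (Nemirovski and Yudin, 1983; Nesterov, 2018). Hiding coordinates with flat regions appears in Woodworth and Srebro (2016) and Carmon et al. (2020).

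Randomized lower bounds for quadratics are due to Simchowitz (2018), Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026). Lemma 7 is a version of this known result. We prove it, by the standard conditioning argument for Haar matrices, because we need a distance bound for every query. The new ingredients are Lemmas 6, 8 and 9 and the instances built from them.

## B Proofs of Theoretical Results

### B.1 Assumptions & Consequences

We use the following standard facts (Nesterov and Nemirovski, 1994, Chapter 2).

- Sums and affine substitutions preserve $M$-self-concordance. Multiplying by $a>0$ changes $M$ to $M/\sqrt a$.
- The Fenchel conjugate of a closed $1$-self-concordant function with open domain and positive definite Hessian is $1$-self-concordant. One such function is $-\ln(1-\|g\|^2)$ on the open unit ball.

Replacing every $f_i$ by $af_i(\cdot/b)$ maps $(\beta,\mu,M,R)$ to $(a\beta/b^2,a\mu/b^2,M/\sqrt a,bR)$. Hence only $\kappa$, $\Lambda$ and $\varepsilon/R$ matter, and we may normalize freely.

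We write $\|h\|_A^2=h^\top Ah$, and $V_t$ for the space of vectors supported on the first $t$ coordinates. Fix a smooth cutoff $\eta$ with $\eta=1$ on $(-\infty,1/16]$ and $\eta=0$ on $[1/4,\infty)$.

**Lemma 4.** *If $\varphi:\mathbb R\to\mathbb R$ is $M$-self-concordant and $\varphi''(0)\ge a\ge0$, then $\varphi'(t)-\varphi'(0)\ge at/(1+M\sqrt a\,t)$ for $t\ge0$. Consequently, with $r=\|x-x_\star\|$,*
$$G(x)\ge\frac{\mu r^2}{2(1+M\sqrt\mu\,r)}.$$

*Proof.* The function $(\varphi'')^{-1/2}$ is $M$-Lipschitz where $\varphi''>0$. So $\varphi''(t)\ge a/(1+M\sqrt a\,t)^2$, and integrating gives the first claim.

Write $x=x_\star+rv$ with $\|v\|=1$. Some $i$ has $v^\top\nabla^2f_i(x_\star)v\ge\mu$. The derivative of $t\mapsto f_i(x_\star+tv)$ is then at least $\mu t/(1+M\sqrt\mu\,r)$ on $[0,r]$. Integrate again. ∎

Define
$$\sigma(y)=\sqrt{1+\|y\|^2},\qquad c(y)=\sigma(y)-\ln(1+\sigma(y)).$$
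For $\rho\ge1$, let $\chi_\rho$ be the conjugate of $\frac12\|g\|^2+2\rho\,c(g)$.

**Lemma 5.** *In every dimension, $c$ and $\chi_\rho$ are radial, convex, $1$-smooth and $1$-self-concordant. Moreover:*

1. *$\|\nabla c\|\le1$ and $\frac1{\sigma(1+\sigma)}\mathbf I\preceq\nabla^2c\preceq\frac1{1+\sigma}\mathbf I$.*
2. *$\|\nabla\chi_\rho(y)\|\le2$ if $\|y\|\le\rho$, and $\nabla^2\chi_\rho(y)\succeq\mathbf I/2$ if $\|y\|\ge4\rho$.*

*Proof.* We have $\nabla c=y/(1+\sigma)$. The tangential and radial eigenvalues of $\nabla^2c$ are $1/(1+\sigma)$ and $1/(\sigma(1+\sigma))$. Up to an additive constant, $c$ is the conjugate of $-\ln(1-\|g\|^2)$. So $c$, and then $\chi_\rho$, is $1$-self-concordant.

For $g=\nabla\chi_\rho(y)$ we have
$$y=g+\frac{2\rho g}{1+\sigma(g)},\qquad \nabla^2\chi_\rho(y)=(\mathbf I+2\rho\nabla^2c(g))^{-1}.$$
If $\|y\|\le\rho$, then $2\|g\|\le1+\sigma(g)\le2+\|g\|$. If $\|y\|\ge4\rho$, then $\|g\|\ge2\rho$, so $2\rho\nabla^2c(g)\preceq\mathbf I$. ∎

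**Lemma 6 (Local realignment).** *There is an absolute $c_0\in(0,1)$ with the following property. Let $Q(x)=\frac12\|x-x_\star\|_A^2$ with $A\succ0$. Let $\psi$ be $M_0$-self-concordant with $M_0\ge1$. Suppose that $E\ge1$ and $v\in\mathbb R$ satisfy*
$$\|\nabla\psi(x_\star)\|_{A^{-1}}^2\le c_0E,\qquad|\psi(x_\star)-v|\le c_0E.$$
*Then there is a convex, $M_0$-self-concordant $f$ such that:*

1. *$f$ is minimized at $x_\star$, with value $v$;*
2. *$f=Q+\psi$ on $\{Q>E/4\}$;*
3. *$\frac12A\preceq\nabla^2f-\nabla^2\psi\preceq\frac32A$ everywhere.*

*Proof.* Put $f=Q-\Phi+\psi$, where
$$\Phi(x)=\eta(Q(x)/E)\,\big(\psi(x_\star)-v+\langle\nabla\psi(x_\star),x-x_\star\rangle\big).$$
Then $f(x_\star)=v$, $\nabla f(x_\star)=0$, and (2) holds.

In the variable $\xi=A^{1/2}(x-x_\star)/\sqrt E$, we have $\Phi=E\,\eta(\|\xi\|^2/2)(s+\langle p,\xi\rangle)$ with $|s|,\|p\|\le\sqrt{c_0}$. Therefore
$$|D^k\Phi(x)[h,\dots,h]|=O(\sqrt{c_0})\,E^{1-k/2}\|h\|_A^k\qquad(k=2,3).$$
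For small $c_0$, the case $k=2$ gives (3). The case $k=3$ then shows that $Q-\Phi$ is $1$-self-concordant. So $f$ is convex and $M_0$-self-concordant, and (1) follows. ∎

### B.2 Proof of Proposition 3

**Upper bound.** If $w^\circ\in\Delta_m$, then $(1-m\alpha)w^\circ+\alpha\mathbf 1$ is feasible. Since $m\alpha\le1/8$, the chosen weights satisfy $\nabla^2f_w(x)\succeq\frac78\mu\mathbf I$.

Let $r=\|x-x_\star\|$ and $a_i=\|x-x_\star\|^2_{\nabla^2f_i(x)}\le\beta r^2$. Apply Lemma 4 to each objective separately, on the segment from $x$ to $x_\star$:
$$\langle\nabla f_w(x),x-x_\star\rangle\ge\sum_i\frac{w_ia_i}{1+M\sqrt{a_i}}\ge\frac{7\mu r^2}{8(1+M\sqrt\beta\,r)}.$$
Cocoercivity gives $\|\nabla f_w(x)\|^2\le\beta\langle\nabla f_w(x),x-x_\star\rangle$. The next distance $r_+$ thus satisfies
$$r_+^2\le r^2-\frac3{4\beta}\langle\nabla f_w(x),x-x_\star\rangle\le r^2\Big(1-\frac1{2\kappa(1+M\sqrt\beta\,r)}\Big).$$
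A distance bound $r$ is therefore halved within $4\kappa(1+M\sqrt\beta\,r)$ steps. Summing over $r=R,R/2,\dots$ gives $8\kappa^{3/2}\Lambda+4\kappa\lceil\log_2(R/\varepsilon)\rceil$.

**Lower bound.** Normalize $\beta=M=1$, so that $R=\sqrt\kappa\Lambda$. Translate so that $x_\star=0$ and the start is $(R,0,\dots,0)$. Let $n=\lfloor\kappa\rfloor-1$. Take the relay objectives $\varphi_I(x_1)$ together with $x_k^2/2$ for $2\le k\le n$.

At any point, put weight $2/(n+1)$ on the most curved relay objective and $1/(n+1)$ on each quadratic. This shows $\mu_\star\ge1/(n+1)\ge1/\kappa$. Taking traces shows $\mu_\star\le1/n$.

Let $W$ be the total weight that `AMOOO` gives to the relay objectives. Comparing with the feasible weights used in the upper bound,
$$\frac{1-W}{n-1}\ge\lambda_{\min}(\nabla^2f_w(x))\ge\frac{1-m\alpha}{n+1}.$$
Hence $W\le\frac1{8n}+\frac2{n+1}\le3/\kappa$. Each step decreases $x_1$ by an amount between $0$ and $\frac3{2\kappa}\min\{x_1,\pi\}$. After $t$ steps,
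$$x_1\ge\max\big\{R-5t/\kappa,\ R(1-\tfrac3{2\kappa})^t\big\},$$
which gives both terms. ∎

### B.3 Proof of Theorem 1

**Lemma 7 (Hard quadratics).** *Let $0<\lambda<\beta'$, let $q=\frac{\sqrt{\beta'/\lambda}-1}{\sqrt{\beta'/\lambda}+1}$, and let $T\ge0$ be an integer. There is a random quadratic $Q=\frac12\|x-x_\star\|_A^2$, in a fixed dimension, with $\lambda\mathbf I\preceq A\preceq\beta'\mathbf I$ and $\|x_\star\|=R$, such that the following holds. For every algorithm making $T$ first-order queries to $Q$, with probability at least $3/4$, all queries and the output are at distance at least $Rq^{2T+1}/2$ from $x_\star$.*

*Proof.* Let $N=4T+2$. Let $D$ be the $N\times N$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-q)$. Set $H=\lambda\mathbf I+\frac{\beta'-\lambda}4D$, whose spectrum lies in $[\lambda,\beta']$.

Take $\xi_k\propto q^k$ with $\|\xi\|=R$. Since $(1-q)^2/q=4\lambda/(\beta'-\lambda)$, we have, for some scalar $b$,
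$$H\xi=(b,0,\dots,0),\qquad\sum_{k>N/2}\xi_k^2=\frac{R^2q^N}{1+q^N}\ge\frac{R^2q^N}2.\tag{1}$$

Let $O_2,\dots,O_N$ be independent Haar orthogonal $d\times d$ matrices. Fix a unit vector $e_1\in\mathbb R^d$ and put $e_k=O_ke_{k-1}$. On $(\mathbb R^d)^N$ define
$$Q(x)=\tfrac12\sum_kH_{kk}\|x_k\|^2+\sum_{k\ge2}H_{k-1,k}\langle O_kx_{k-1},x_k\rangle-b\langle e_1,x_1\rangle+\tfrac12b\xi_1.$$
Its Hessian is orthogonally conjugate to $H\otimes\mathbf I$. Its minimizer is $(\xi_ke_k)_k$, with value $0$.

Simulate each query by two rounds. The first returns one product with each $O_k$, and the second returns one product with each $O_k^\top$. After round $s$, also reveal all of $O_{s+1}$. Let $\mathcal H_s$ be the history after round $s$, including the random seed.

A Haar isometry conditioned on the image or preimage of a given vector is Haar between the orthogonal complements. By induction on the rounds, the matrices $O_k$ with $k\ge s+2$ are independent given $\mathcal H_s$. Each is known on a subspace $U_k$ of dimension at most $s$, and is Haar on $U_k^\perp$.

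We claim that for $s\le2T$, $k\ge s+2$, and every $\mathcal H_s$-measurable $v$ with $\|v\|\le1$,
$$\mathbb E\langle v,e_k\rangle^2\le2^s/(d-2T).\tag{2}$$
Condition also on $O_2,\dots,O_{k-1}$, and split $e_{k-1}$ along $U_k$ and $U_k^\perp$. The image of the second part is uniform on a sphere in dimension at least $d-2T$. Thus
$$\mathbb E\langle v,e_k\rangle^2\le\mathbb E\|\operatorname{proj}_{U_k}e_{k-1}\|^2+1/(d-2T).$$
Orthogonalize each product request against what is already known. Round $j\le s$ then adds at most one orthonormal basis vector to $U_k$. This vector is $u$ or $O_k^\top u$, with $u$ being $\mathcal H_{j-1}$-measurable. It contributes $\langle u,e_{k-1}\rangle^2$ or $\langle u,e_k\rangle^2$ to the squared projection. By induction on $s$, these contributions have total expectation at most $(2^s-1)/(d-2T)$. This proves (2).

Choose $d$ large, and apply Markov's inequality and a union bound with $s=2T$. With probability at least $3/4$, every query or output $x$ satisfies $\langle x_k,e_k\rangle^2\le\|x_k\|^2/2$ for all $k>N/2$. Then $\|x_k-\xi_ke_k\|^2\ge\xi_k^2/2$ for these $k$, and (1) finishes the proof. ∎

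We now prove the theorem.

**Upper bound.** Consider one inner loop, started within distance $r$ of $x_\star$. By minimax duality, the new point $x_{k+1}$ minimizes
$$u\mapsto\max_i\big[f_i(y)-f_i^\star+\langle\nabla f_i(y),u-y\rangle\big]+\tfrac\beta2\|u-y\|^2.$$
This function is $\beta$-strongly convex and lies between $G(u)$ and $G(u)+\frac\beta2\|u-y\|^2$. Comparing its minimum with its value at $u=(1-\theta_k)x_k+\theta_kx_\star$ gives
$$G(x_{k+1})\le(1-\theta_k)G(x_k)+\tfrac{\beta\theta_k^2}2\big(\|z_k-x_\star\|^2-\|z_{k+1}-x_\star\|^2\big).$$
Divide by $\theta_k^2$ and telescope, using $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$:
$$G(x_K)\le\frac{2\beta r^2}{(K+1)^2}<\frac{\mu r^2}{8(1+M\sqrt\mu\,r)}.$$
Lemma 4 yields $\|x_K-x_\star\|<r/2$. Loop $j\ge0$ uses at most $4\sqrt\kappa(1+\sqrt{2^{-j}\Lambda})$ queries, and summing gives the stated count.

**The logarithmic term.** Use Lemma 7 with $\lambda=\mu$, $\beta'=\beta$ and the single objective $Q$. Success requires $q^{2T+1}\le2\varepsilon/R$. Since $\ln(1/q)\le4/\sqrt\kappa$, this forces $T=\Omega(\sqrt\kappa\log(R/\varepsilon))$. This also settles the case $\Lambda<1$.

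**The burn-in term.** Let $\Lambda\ge1$. Normalize $\mu=1/4$, $M=1$, $R=2\Lambda$ and $\beta=\kappa/4$. Set
$$\lambda=\frac{64}{c_0R},\qquad\beta'=\frac\kappa{12},\qquad E=\frac{\lambda R^2}{32}=\frac{2R}{c_0}.$$
Let $T$ be the largest integer with $q^{2T+1}\ge1/2$. Then $T=\Omega(\sqrt{\kappa\Lambda})$. Draw $Q$ from Lemma 7.

Let $\Psi$ consist of $\chi_R$ and the functions $c(\cdot-z)$, with $z$ in a fixed finite $1$-net of the ball of radius $4R$. By Lemma 5, at every point some member of $\Psi$ has Hessian at least $\mathbf I/4$. Every $\psi\in\Psi$ is $2$-Lipschitz on the ball of radius $R$, so
$$|\psi(x_\star)-\psi(0)|\le2R=c_0E,\qquad\|\nabla\psi(x_\star)\|_{A^{-1}}^2\le4/\lambda\le c_0E.$$
Apply Lemma 6 to each $\psi$ with $v=\psi(0)$. The resulting objectives are aligned and $1$-self-concordant. They have $\mu_\star\ge1/4$ and smoothness at most $\frac32\beta'+1\le\beta$. So they form an instance of the class.

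Any algorithm for this instance can be simulated with queries to $Q$ alone. Announce the optimal values $\psi(0)$, and answer each query using the functions $Q+\psi$. This is possible because $\Psi$ does not depend on the draw of $Q$.

With probability at least $3/4$, all simulated queries and the output are at distance at least $R/4$ from $x_\star$. At such points $Q\ge E$, so every simulated answer equals the true answer. On this event the true run coincides with the simulation, and it fails. ∎

### B.4 Proof of Theorem 2

We need to add curvature to a quadratic chain without letting the gradients reach new coordinates. Call $\psi:\mathbb R^L\to\mathbb R$ *silent* if $\nabla\psi(y)\in V_t$ whenever $y\in V_t$, for every $t\ge0$. Radial functions are silent, but $c(\cdot-z)$ generally is not.

Our replacement adds curvature on a block $B$ of coordinates only when a later block $W$ has large norm. Below, intervals are sets of integers, and $\Pi_S$ is the projection onto the coordinates in $S$.

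**Lemma 8 (A silent bump).** *Let $0\le p<t\le p'\le L$, and put $B=(p,t]$, $W=[t,p']$ and $S=(p,p']$. Let $a,r>0$, and let $z\in\mathbb R^S$ have $\|z\|\le2r$. Assume that $r\sqrt a\le1$ or that $\|z_W\|^2\ge\frac34r^2$. Then there is a silent, convex, $O(1)$-self-concordant function $\phi$, depending only on $y_S$, such that*
$$\|\nabla\phi\|=O(\sqrt a),\qquad\nabla^2\phi\preceq O(a)\,\Pi_S,$$
*and $\nabla^2\phi(y)\succeq a\,\Pi_B$ whenever $\|y_S-z\|\le1/(25\sqrt a)$.*

*Proof.* Scaling $y$, $z$ and $r$ by $\sqrt a$ reduces to $a=1$. We work in $\mathbb R^S$. Lemma 5 gives $\nabla^2c\succeq\mathbf I/22$ on the ball of radius $4$. So if $r\le1$, we can take $\phi=22c$.

For $r>1$, with an absolute constant $K\ge1$ to be fixed, define
$$Y(y)=\Big(y_B-z_B,\ \frac{\|y_W\|^2-\|z_W\|^2}r\Big),\qquad b(Y)=\eta\Big(\frac{\|Y\|^2}{r^2}\Big)c(Y),$$
$$\phi(y)=Kr\,c(y/r)+b(Y(y)).$$

*Silence.* The first term is radial. Let $y\in V_s$. If $s<t$, then $y_W=0$, so $\|Y\|\ge3r/4$ and the second term vanishes near $y$. If $s\ge t$, coordinates beyond $s$ enter $Y$ only through their squares. In both cases their partial derivatives vanish.

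*Derivative bounds.* The first term is convex, $1$-self-concordant, $K$-Lipschitz and $K$-smooth. This handles all points with $\|Y\|>r/2$.

Now suppose $\|Y\|\le r/2$. Then $\|y_B\|\le\frac52r$ and $\|y_W\|^2\le\frac92r^2$, so $\|y\|\le4r$. Let $Z=\nabla^2c(Y)$ if $\|Y\|\le r/4$, and $Z=0$ otherwise.

On the shell $r/4\le\|Y\|\le r/2$, the $j$-th derivative of the cutoff is $O(r^{-j})$. By Lemma 5, the derivatives of $c$ of orders $0,1,2,3$ there are $O(r)$, $O(1)$, $O(1/r)$ and $O(r^{-3/2})$. For $\|Y\|\le r/4$ we have $b=c$. In both regions, for every direction $u$,
$$\|\nabla b\|=O(1),\qquad\|\nabla^2b-Z\|=O(1/r),\qquad|D^3b[u,u,u]|=O\big((\|u\|_Z^2+\|u\|^2/r)^{3/2}\big).$$

Let primes denote derivatives along a direction $h$. Put $\delta=\|h\|^2/r$ and $\zeta=\|Y'\|_Z^2$. We have
$$\|h_B\|\le\|Y'\|=O(\|h\|),\qquad\|Y''\|\le2\delta,\qquad Y'''=0.$$
Using $Z\preceq\mathbf I$ and $\|h\|/r\le\sqrt\delta$, the chain rule gives
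$$(b\circ Y)''=\zeta+O(\delta),$$
$$(b\circ Y)'''=D^3b[Y',Y',Y']+3\langle\nabla^2b\,Y',Y''\rangle=O\big((\zeta+\delta)^{3/2}\big).$$
The second derivative of the first term of $\phi$ lies in $[K\delta/22,K\delta]$. Fix $K$ large enough that $\phi''\ge\zeta+\delta$. Then $|\phi'''|=O((\phi'')^{3/2})$, $\phi''=O(\|h\|^2)$ and $|\phi'|=O(\|h\|)$.

*Curvature near $z$.* If $\|y-z\|\le1/25$, then $\|Y\|\le1/4$, so $Z\succeq\mathbf I/3$. Hence $\phi''\ge\zeta\ge\|h_B\|^2/3$. Multiplying $\phi$ by $3$ completes the proof. ∎

**Lemma 9 (A silent cover).** *Let $L\ge2$ and $\Gamma\ge1$ be integers, and let $1\le\rho\le L^3$. Put $J=\lceil9\log_2L\rceil$ and $g=\lceil J/\Gamma\rceil$. There is a finite family $\Psi$ of silent, convex, $C_1$-self-concordant functions on $\mathbb R^L$, with $C_1\ge1$ absolute, such that:*

1. *each $\psi\in\Psi$ is $C_1\Gamma$-smooth;*
2. *$\|\nabla\psi(y)\|_1\le C_1\sqrt{gL}$ for all $\psi\in\Psi$ and $\|y\|\le\rho$;*
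3. *at every point, some convex combination of members of $\Psi$ has Hessian at least $\mathbf I/3$;*
4. *if $L\le\Gamma$, then $|\Psi|=O(\rho L^{3/2})$.*

*Proof.* Include $\chi_\rho$, which gives (3) when $\|y\|\ge4\rho$.

If $L\le\Gamma$, split $\{1,\dots,L\}$ into $L$ singleton pieces. Otherwise use a single piece. For each piece $P=(p_0,p_1]$, take a smallest $1/(25\sqrt L)$-net of the ball of radius $4\rho$ in $\mathbb R^P$. We add functions for each point $z$ of each net.

*Blocks.* For $0\le j\le J$, let $r_j=8\rho2^{-j}$. Let $t_j$ be the largest $t\in P$ with $\|z_{[t,p_1]}\|\ge r_j$, or $p_0$ if there is none. Then $p_0=t_0\le t_1\le\dots\le t_J$ and $\|z_{(t_j,p_1]}\|<r_j$.

For each $1\le j<J$ with $t_j>t_{j-1}$, form a block with
$$B=(t_{j-1},t_j],\qquad W=[t_j,t_{j+1}],\qquad S=B\cup W,\qquad r=r_j.$$
It satisfies $\|z_S\|\le2r$ and $\|z_W\|^2\ge r_j^2-r_{j+1}^2=\frac34r^2$.

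If $t_{J-1}<p_1$, add a last block with $B=S=(t_{J-1},p_1]$ and $r=r_{J-1}$. It satisfies $\|z_S\|\le r\le16L^{-6}\le L^{-1/2}$.

Lemma 8 therefore applies to every block, with center $z_S$ and any $a\le L$. The sets $B$ partition $P$, and each index lies in at most two sets $S$.

*Groups.* Divide these at most $J$ blocks into at most $\Gamma$ nonempty groups, each with at most $g$ blocks. For a group $\mathcal G$, let $s_{\mathcal G}$ be the sum of $|S|$ over its blocks, and set
$$a_{\mathcal G}=(s_{\mathcal G}/L+1/\Gamma)^{-1}\le\min\{L,\Gamma\}.$$
Let $\psi_{\mathcal G}$ be the sum of the functions from Lemma 8 for these blocks, with $a=a_{\mathcal G}$. Add it to $\Psi$.

The overlap bound gives (1). Cauchy–Schwarz gives (2):
$$\|\nabla\psi_{\mathcal G}\|_1=O\Big(\sum_{\text{blocks of }\mathcal G}\sqrt{a_{\mathcal G}|S|}\Big)=O\big(\sqrt{g\,a_{\mathcal G}s_{\mathcal G}}\big)=O\big(\sqrt{gL}\big).$$

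*Weights.* Let $\|y\|\le4\rho$. In each piece choose the net point nearest to $y_P$. These points give at most $\Gamma$ groups in total, since a singleton piece has only one block. Hence $\sum_{\mathcal G}1/a_{\mathcal G}\le2+1=3$. Lemma 8 also gives
$$\sum_{\mathcal G}a_{\mathcal G}^{-1}\nabla^2\psi_{\mathcal G}(y)\succeq\sum_B\Pi_B=\mathbf I.$$
Normalizing the weights proves (3).

For (4), each of the $L$ singleton pieces has $O(\rho\sqrt L)$ net points, and each net point contributes one function. ∎

We now prove the theorem.

**The chain.** Let $\ell\ge1$ and $L\ge L_0$ be integers, where $L_0$ is a large absolute constant. Put $N=\ell L$ and $\Gamma=\ell^2$, and let $g$ be as in Lemma 9. Set
$$E=C_1^2gL^2/c_0,\qquad h=\sqrt{2NE}/\ell,\qquad\rho=2L\sqrt E.$$
Since $g=O(\log L)$, we have $\rho\le L^3$ when $L_0$ is large enough.

For $x\in\mathbb R^N$, let $u_k=x_k/\sqrt\ell$ if $\ell$ divides $k$, and $u_k=x_k$ otherwise. With the constant $u_0=h$, define
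$$Q(x)=\frac{\ell^2}2\sum_{k=1}^N(u_{k-1}-u_k)^2,\qquad y(x)=(x_\ell,x_{2\ell},\dots,x_{L\ell}).$$
The Hessian $A$ of $Q$ satisfies $0\prec A\preceq4\ell^2\mathbf I$. The minimizer $x_\star$ has $u_k=h$ for all $k$, so $\|x_\star\|^2<2Nh^2=\rho^2$.

For every $v\in\mathbb R^N$ we claim
$$\|y(v)\|_\infty\le\sqrt L\,\|v\|_A,\qquad\|v\|^2\le3\|y(v)\|^2+2\|v\|_A^2.\tag{3}$$
Let $\nu$ be the $u$-coordinates of $v$, with $\nu_0=0$. Cauchy–Schwarz gives $|\nu_k|\le\sqrt N\|v\|_A/\ell$, which proves the first inequality. For $(j-1)\ell<k<j\ell$, it also gives
$$\nu_k^2\le2\nu_{j\ell}^2+2\ell\sum_{(j-1)\ell<i\le j\ell}(\nu_{i-1}-\nu_i)^2.$$
Summing these bounds and adding the terms $v_{j\ell}^2=\ell\nu_{j\ell}^2$ proves the second inequality.

**The objectives.** Take $\Psi$ from Lemma 9. By (3), each $\psi\in\Psi$ satisfies
$$\|\nabla(\psi\circ y)(x_\star)\|_{A^{-1}}^2\le L\,\|\nabla\psi(y(x_\star))\|_1^2\le c_0E.$$
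Apply Lemma 6 to $\psi\circ y$, with target value $\psi(y(x_\star))$, and call the result $f_\psi$. These objectives are aligned, $C_1$-self-concordant and $(6+C_1)\ell^2$-smooth. At any point, the weights from Lemma 9 give
$$v^\top\nabla^2f_w\,v\ge\tfrac12\|v\|_A^2+\tfrac13\|y(v)\|^2\ge\tfrac19\|v\|^2.$$
With $R=\|x_\star\|$, the instance thus has parameters $\kappa'=9(6+C_1)\ell^2$ and $\Lambda'=O(\sqrt g\,L^2)$.

**One coordinate per step.** If $x\in V_t$ with $t<N$, then $u_N=0$, so $Q(x)\ge\ell^2h^2/(2N)=E$. Hence $f_\psi=Q+\psi\circ y$ near $x$. Since $A$ is tridiagonal and $\psi$ is silent,
$$x\in V_t\ \Longrightarrow\ \nabla f_\psi(x)\in V_{t+1}\quad\text{for all }\psi\in\Psi.\tag{4}$$
The $t$-th iterate of any weighted-gradient method therefore lies in $V_t$. For $t\le N/2$, its squared distance to $x_\star$ is at least $Nh^2/2>\|x_\star\|^2/4$.

**Choice of parameters.** Take
$$\ell=\Big\lfloor\sqrt{\kappa/(9(6+C_1))}\Big\rfloor,\qquad L=\big\lfloor c_1\gamma^{-1/4}\sqrt\Lambda\big\rfloor,$$
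with $c_1\le1$ a small absolute constant. Suppose first that $L\ge L_0$. Then $g=O(\gamma)$, so small $c_1$ ensures $\Lambda'\le\Lambda$. Also $\kappa'\le\kappa$. After rescaling, the instance belongs to the class and forces more than $N/2=\Omega(\gamma^{-1/4}\sqrt{\kappa\Lambda})$ steps.

If $\Lambda\le\kappa^2$, then $L\le c_1\kappa\le\Gamma$ for small $c_1$. Lemma 9 then gives $m=O(\rho L^{3/2})=O(\Lambda^{7/4})$.

For the logarithmic term, use the single quadratic $\frac12\|x-\xi\|_H^2$ from the proof of Lemma 7, with $\lambda=\mu$ and $\beta'=\beta$. It also satisfies (4), so (1) forces $\Omega(\sqrt\kappa\log(R/\varepsilon))$ steps. When $L<L_0$, this already dominates the burn-in term. Choose whichever of the two instances gives the larger bound.

**Deterministic algorithms.** Embed either instance in $\mathbb R^{2N}$ as
$$f_i(U^\top x)+\tfrac\beta2\|x-UU^\top x\|^2,$$
where $U$ has $N$ orthonormal columns. This preserves the class parameters, the number of objectives and the optimal values.

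Let the algorithm query $x^{(0)},\dots,x^{(T-1)}$ and output $x^{(T)}$, with $T\le N/2$. After seeing $x^{(t)}$, choose column $t+1$ orthogonal to the earlier columns and to $x^{(0)},\dots,x^{(t)}$. At the end, choose the remaining columns orthogonal to all these points.

Then $U^\top x^{(t)}\in V_t$. By (4), the answer at $x^{(t)}$ depends only on the first $t+1$ columns, so the construction is consistent. Since $U^\top x^{(T)}\in V_T$, the distance bounds above apply to the output. ∎
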